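# How Many Equivalence Queries Does a Short DNF Formula Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $s$, and consider identifying a DNF formula with $s$ literals over $n$ variables using only equivalence queries, where the hypotheses may be DNF formulas of any polynomial size. We determine the exponent of $n$ in the number of queries for every $s\neq 5$. It is $1/2$ for $s=1$, and otherwise it is the largest integer $d$ with $d(d+1)\le s$.

For a fixed number $t$ of terms of fixed size $m$, the exponent is $m$ when $t>m$, and is $t-1$ when $t-1\le m\le t(t-1)/2$. For two terms it is $2-m/\lfloor (m+1)^2/4\rfloor$. In all other cases we give bounds that differ by less than $1/2$. The upper bounds are achieved in deterministic polynomial time. The lower bounds hold for monotone targets and unlimited computation, and for large $s$ they give about twice the exponent obtained from Angluin's adversary [2].

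## 1 The Idea

Angluin [2] showed that any given polynomial bound on equivalence queries is defeated by DNF targets of some constant size. Her adversary considers a uniformly random formula with $t$ terms of size $m$, and answers each query with an assignment that has few 1's or few 0's. With its parameters balanced, it forces about $n^{tm/(t+m)}$ queries. We ask whether random formulas are really the hardest short formulas to learn, and if not, what the true exponent is.

Usually they are not the hardest. If the terms of the target are correlated, an assignment can have many 0's and still falsify no possible target, because it never falsifies all the terms at once. A DNF hypothesis can accept all such assignments only if it has a term with very few positive literals, and that term supplies an uninformative negative counterexample. We give two constructions of this kind. One uses the pigeonhole principle, and the other uses random independent sets in a graph.

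The learner, in turn, can exploit correlations. Fixing the literals in a few positions of the target restricts the literals that may appear in another position. Our algorithm builds its terms from pieces of these restricted sets, and keeps a term if a negative counterexample to it would be informative. If a positive counterexample falsifies every term that was kept, it must falsify many literals in many of the restricted sets. We then show, one term at a time, that it falsifies many of the possible targets.

## 2 Definitions

### 2.1 Formulas

We name formulas as in [2]. There are $n$ variables and $2n$ literals. A *term* is a sequence of literals and a *DNF formula* is a sequence of terms, with repetitions allowed in both. The *size* of either is its number of occurrences of literals. Target formulas have at least one term and no empty terms. (The two constant functions can be tested with two extra queries.)

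The *shape* of a formula is the sequence of the sizes of its terms. Because repetitions are allowed, increasing the number or the sizes of the terms can only enlarge the class of functions represented.

We identify an assignment with the set $Z$ of literals that it falsifies. It falsifies a formula exactly when $Z$ meets every term. For monotone formulas only the variables in $Z$ matter.

### 2.2 Queries and exponents

An equivalence query presents a DNF formula, called the *hypothesis*. The answer is *yes* if the hypothesis is equivalent to the target. Otherwise the answer is an arbitrary assignment on which they differ. This counterexample is *positive* if it satisfies the target and *negative* if it does not. An algorithm *identifies* the target when it receives the answer *yes*.

The *exponent* of a class of targets is the infimum of the numbers $q$ for which some algorithm identifies every target in the class with $O(n^q)$ queries, each of size polynomial in $n$. Let $E(s)$ be the exponent of the formulas of size $s$, and let $e(t,m)$ be the exponent of the formulas with $t$ terms of size $m$. Throughout, $s$, $t$ and $m$ are constants, and the degrees of polynomials may depend on them.

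## 3 The Main Results

**Theorem 1** *For every positive integer $s$ other than $1$ and $5$,*
$$E(s)=\max\{d\in\mathbb Z: d(d+1)\le s\}.$$
*The formula fails in both excluded cases: $E(1)=1/2$ and $12/11\le E(5)\le 5/4$.*

**Theorem 2** *Let $t$ and $m$ be positive integers.*

1. *If $t>m$, then $e(t,m)=m$.*
2. *If $t-1\le m\le t(t-1)/2$, then $e(t,m)=t-1$.*
3. *$e(1,m)=m/(m+1)$.*
4. *$e(2,m)=2-m/\lfloor (m+1)^2/4\rfloor$.*

The value in part 4 equals $2m/(m+2)$ when $m$ is even and exceeds it when $m$ is odd. Thus, for two terms, the bound from uniformly random targets is optimal precisely for even $m$.

**Theorem 3** *If $m\ge t(t-1)/2$, then*
$$\max\Big\{t-1,\; t-\frac{t^2}{t+m}\Big\}\le e(t,m)\le t-\frac{t(t+1)}{2(t+m)}.$$
*For $t\ge2$, we have $e(t,m)>t-1$ whenever $m\ge (t-1)^2+2$, and $e(t,m)>tm/(t+m)$ whenever $m<t(t-1)$ or $t$ does not divide $m$.*

For each upper bound and each $q$ exceeding it, we give a deterministic polynomial-time algorithm that makes $O(n^q)$ queries. Each lower bound holds for monotone targets, even against randomized algorithms that have unlimited time, use hypotheses with $2^{n^{o(1)}}$ terms, and need only succeed with constant probability.

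## 4 The Proofs

Sections 4.1–4.3 concern the adversary, and Sections 4.4–4.7 concern the learner. The theorems are assembled in Section 4.8.

### 4.1 What the adversary needs

The following lemma is a distributional form of the method of [2,3].

**Lemma 4** *Let $\phi$ be a random monotone formula and $Z$ a random set of variables. Suppose that:*

*(i) each possible value of $Z$ meets every term of $\phi$ with probability at most $\epsilon$;*

*(ii) each set $W$ of variables with $\Pr[W\cap Z=\emptyset]\ge 1/S$ contains some term of $\phi$ with probability at most $\epsilon$.*

*Then counterexamples can be chosen so that an algorithm making $Q$ queries, each with at most $S$ terms, identifies $\phi$ with probability at most $Q\epsilon$.*

*Proof.* Let $a_Z$ be the assignment that is 0 exactly on $Z$. We associate an assignment $a(h)$ with each hypothesis $h$. If $h$ is false at some possible $a_Z$, let $a(h)$ be that assignment.

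Otherwise some term of $h$ is true at $a_Z$ with probability at least $1/S$. This term is not contradictory, and its set $W$ of unnegated variables meets the condition in (ii). Let $a(h)$ be 1 exactly on $W$, so that $h$ is true at $a(h)$. In either case $\phi$ agrees with $h$ at $a(h)$ with probability at most $\epsilon$.

The oracle returns $a(h)$ whenever it is a counterexample. Fix the algorithm's random choices, and consider its first $Q$ queries when each $h$ is answered by $a(h)$. With probability at least $1-Q\epsilon$, all these answers are counterexamples for $\phi$. Q.E.D.

We assume that $\ln S=n^{o(1)}$. To show that an exponent is at least $q$, it now suffices to satisfy (i) and (ii) with $\epsilon=n^{-q+o(1)}$.

### 4.2 Two simple adversaries

The first is Angluin's, with its parameters rebalanced.

**Lemma 5** *The formulas of shape $(m_1,\ldots,m_t)$ have exponent at least $q=t/(1+\sum_i 1/m_i)$. In particular, $e(t,m)\ge tm/(t+m)$.*

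*Proof.* Take disjoint sets $Y_1,\ldots,Y_t$ of $\lfloor n/t\rfloor$ variables each. Term $i$ consists of $m_i$ independent uniform samples from $Y_i$. The set $Z$ consists of $c_i=\lceil n^{q/m_i}\rceil$ independent uniform samples from each $Y_i$. The probability in (i) is $O(\prod_i (c_i/n))=O(n^{-q})$.

If $W$ is as in (ii) and contains a fraction $w_i$ of $Y_i$, then $(1-w_i)^{c_i}\ge 1/S$, so $w_i\le(\ln S)/c_i$. The probability in (ii) is at most $\sum_i w_i^{m_i}\le n^{-q+o(1)}$. Q.E.D.

**Lemma 6** *For every $d\ge1$, $e(d+1,d)\ge d$.*

*Proof.* Let $r=\lfloor n/(d(d+1))\rfloor$. Form $d$ groups, each consisting of $r$ blocks of $d+1$ variables, with all blocks disjoint. Choose one block from each group independently and uniformly. For $1\le j\le d+1$, term $j$ of $\phi$ consists of the $j$th variables of the chosen blocks. Let $Z$ contain one uniformly random variable from every block, chosen independently.

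Each chosen block has one variable in $Z$, so $Z$ meets at most $d$ of the $d+1$ terms. The probability in (i) is therefore zero.

If $W$ meets $w$ blocks, it avoids $Z$ with probability at most $(1-1/(d+1))^w$. Thus in (ii) we have $w\le(d+1)\ln S$. For $W$ to contain a term it must meet all the chosen blocks, which has probability at most $(w/r)^d\le n^{-d+o(1)}$. Q.E.D.

### 4.3 An adversary built from independent sets

In Lemma 6, each group contributes a factor of about $1/n$ to (ii) and falsifies only one term. However, it always falsifies that one term. By using $k$ variables in each term, we can keep the factor $1/n$ and make it unlikely that the group falsifies any term.

**Lemma 7** *Fix $t\ge2$ and $k\ge1$, and let $r=\Theta(n)$ be sufficiently large. On a set $U$ of $tkr$ variables there are a list of $t\times k$ arrays of variables and a random set $Z\subseteq U$ such that:*

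*(a) every possible $Z$ contains at most one entry of each array, and meets a fraction $O(r^{1/k-1})$ of the arrays;*

*(b) every $W\subseteq U$ with $\Pr[W\cap Z=\emptyset]\ge1/S$ contains a row of at most a fraction $r^{-1+o(1)}$ of the arrays.*

*Proof.* Divide $U$ into $tk$ classes of size $r$, one for each entry of an array. Put $D=\lceil r^{1-1/k}\ln r\rceil$. Draw $rD$ arrays, choosing each entry independently and uniformly from its class.

We use the following Chernoff bound [13, Theorem 4.4]: a sum $X$ of independent indicators satisfies $\Pr[X\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb E X$. It shows that, with positive probability, every variable occurs in at most $6D$ arrays, and every set of $w\ge1$ variables contains a row of at most
$$6t\,rD\,(w/r)^k+2w\log_2|U| \tag{1}$$
arrays. Indeed, the total probability of failure is at most $|U|r^{-4}+\sum_{w\ge1}|U|^{-w}<1$. Fix such a list.

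Let $\Gamma$ be the graph joining two variables when they occur in a common array. Its degrees are at most $B=6tkD$. Put $\lambda=1/B$, and choose an independent set $Z$ of $\Gamma$ with probability proportional to $\lambda^{|Z|}$. We need two standard estimates for this distribution.

For an induced subgraph $H$, let $P(H)$ be the sum of $\lambda^{|I|}$ over its independent sets $I$. Let $H'$ be obtained by deleting a vertex $v$ and its neighbors from $H$. Then
$$P(H)=P(H-v)+\lambda P(H'),\qquad P(H-v)\le(1+\lambda)^BP(H')\le3P(H').$$
Hence $P(H)\ge(1+\lambda/3)P(H-v)$. Deleting the vertices of $W$ one at a time gives
$$\Pr[W\cap Z=\emptyset]=P(\Gamma-W)/P(\Gamma)\le(1+\lambda/3)^{-|W|}.$$
Also, each vertex belongs to $Z$ with probability at most $\lambda$, so $\mathbb E|Z|\le r^{1/k}/6$.

Now condition on $|Z|\le r^{1/k}$, which at most doubles any probability. Since $Z$ is independent and meets at most $6D|Z|$ arrays, (a) holds. A set $W$ as in (b) has size $O(D\ln(2S))$. Substituting this in (1) and dividing by $rD$ proves (b). Q.E.D.

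**Lemma 8** *Let $t\ge2$ and $m=k_1+\cdots+k_{t-1}+\ell$, where $k_i\ge1$ and $\ell\ge0$ are integers. Put*
$$\gamma=\frac{1-\sum_i 1/k_i}{\ell+1}.$$
*If $0\le\gamma\le1/k_i$ for all $i$, then $e(t,m)\ge t-1+\ell\gamma$.*

*Proof.* Let $r=\lfloor n/(tm+1)\rfloor$. Apply Lemma 7 with $k=k_1,\ldots,k_{t-1}$ on disjoint sets of variables, and reserve a further set $Y$ of $r$ variables.

Choose one array uniformly from each list. Term $j$ of $\phi$ consists of the $j$th rows of these arrays, followed by $\ell$ uniform samples from $Y$. Let $Z$ be the union of the $t-1$ random sets from Lemma 7 and $\lceil r^\gamma\rceil$ uniform samples from $Y$. All choices are independent.

Fix $Z$. Suppose it meets every term, and let $J$ index the chosen arrays that it meets. These arrays account for at most $|J|$ terms, so at least $t-|J|$ terms meet $Z\cap Y$. For a given $J$, this has probability
$$O\Big(r^{(\gamma-1)(t-|J|)}\prod_{i\in J}r^{1/k_i-1}\Big).$$
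Since $\gamma\le1/k_i$, the exponent is largest when $J=\{1,\ldots,t-1\}$. Its value there is $\gamma+\sum_i1/k_i-t=-(t-1+\ell\gamma)$. This gives (i).

A set $W$ as in (ii) avoids each component of $Z$ with probability at least $1/S$. In particular, it contains at most a fraction $r^{-\gamma}\ln S$ of $Y$. By Lemma 7(b) and independence, it contains a term with probability at most $r^{-(t-1)-\ell\gamma+o(1)}$. Q.E.D.

### 4.4 How to choose queries

Fix a shape of size $s$. We regard a formula $\phi$ of this shape as an $s$-tuple of literals, write $\phi_p$ for the literal in *position* $p$, and regard each term of the shape as a set of positions. We write $x\lesssim y$ if $x\le y(\log n)^{O(1)}$ for large $n$, and $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$.

Let $G$ be a set of formulas of this shape. A *pattern* on a set $J$ of positions is the restriction to $J$ of a member of $G$. Let $N_J$ be the number of patterns on $J$, and let $G_\sigma$ be the set of members that extend a pattern $\sigma$. The *link* of $\sigma$ at position $p$ is
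$$L_p(\sigma)=\{\phi_p:\phi\in G_\sigma\}.$$
We allow $J$ to be empty or to contain $p$. Thus the set $V_p$ of all literals occurring at $p$ is a link, and so is each singleton in $V_p$.

We begin with a standard regularization, of the kind studied in [1].

**Lemma 9** *Every nonempty set $F$ of formulas of the given shape has a subset $G$, computable in polynomial time, such that $|G|\gtrsim|F|$ and $|G_\sigma|\approx|G|/N_J$ for every $J$ and every pattern $\sigma$ of $G$ on $J$.*

*Proof.* Let $d_J(\phi)$ count the members of $F$ that agree with $\phi$ on $J$. Classify the members of $F$ by the values $\lfloor\log_2d_J(\phi)\rfloor$ for all $J$. There are at most $K=(1+s\log_2(2n))^{2^s}$ classes. Take a largest class. On it we have $D_J\le d_J<2D_J$ for suitable numbers $D_J$, so it has at most $|F|/D_J$ patterns on $J$.

Whenever a pattern on some $J$ has fewer than $D_J/(2^{s+1}K)$ remaining extensions in this class, delete them. Each pattern is used at most once, so at most $|F|/(2K)$ formulas are deleted. At least $|F|/(2K)$ remain, and we let $G$ consist of them. For each $J$, the numbers $|G_\sigma|$ are within a factor $2^{s+2}K$ of one another. Q.E.D.

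Applying the lemma's conclusion to $J\cup\{p\}$ shows that each literal of $L_p(\sigma)$ occurs at $p$ in a fraction $\approx1/|L_p(\sigma)|$ of $G_\sigma$. In particular, this fraction is $\gtrsim1/n$.

For each $b\le4n$, Carter and Wegman [8] give an explicit family of polynomially many maps from the literals to $\{1,\ldots,b\}$, under which any two distinct literals collide with probability at most $1/b$. A *cell* is the set of literals in a link that one of these maps sends to a given value. Taking $b=1$ shows that every link is a cell.

A *candidate* is a union of at most $s$ cells, read as the conjunction of its literals. There are polynomially many candidates. Fix $q>0$, and call a candidate $W$ *safe* if at least $n^{-q}|G|$ members of $G$ have a term contained in $W$.

The algorithm repeats the following steps until it receives *yes* or $F$ is empty.

1. Let $F$ be the set of formulas of the given shape that are consistent with the counterexamples so far.
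2. Compute $G\subseteq F$ by Lemma 9.
3. Query the disjunction of all safe candidates.

Each round takes polynomial time, since $|F|\le(2n)^s$.

A negative counterexample satisfies a safe candidate, so it eliminates at least $n^{-q}|G|$ formulas. A positive counterexample $Z$ meets every safe candidate. Call the pair $(G,Z)$ *bad* if $Z$ meets every safe candidate but falsifies fewer than $n^{-q}|G|$ members of $G$. Say that $q$ is *obstructed* for the shape if bad pairs exist for infinitely many $n$.

If $q$ is not obstructed, then for large $n$ every counterexample eliminates a fraction $\gtrsim n^{-q}$ of $F$. The algorithm then stops after $\lesssim n^q$ queries, and it identifies the target if the target has the given shape. (For small $n$, simply try all formulas.) To learn formulas of size $s$, we run it on each of the finitely many shapes in turn.

It remains to bound the obstructed values of $q$. In the next three subsections, $q$ is obstructed, $(G,Z)$ is bad, and $n$ is large.

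### 4.5 A key fact about bad pairs

For a set $A$ of literals, put $z(A)=\max\{1,|A\cap Z|\}$. A cell *captures* a literal if it contains that literal and is disjoint from $Z$.

**Lemma 10** *For every link $A$ there is a random cell that captures each $u\in A\setminus Z$ with probability at least $1/(4z(A))$.*

*Proof.* Choose a random map with $b=2z(A)$ values, and independently choose one of the values. With probability at least $1/2$, no element of $A\cap Z$ collides with $u$. Given the map, the chosen value is that of $u$ with probability $1/b$. Q.E.D.

**Lemma 11** *Let $T$ be a term of the shape and let $H\subseteq G$. Suppose that for each $p\in T$ there is a random cell that, for every $\phi\in H$, captures $\phi_p$ with probability at least $1/c_p$. Then*
$$\prod_{p\in T}c_p\ge n^q|H|/|G|.$$

*Proof.* Assume $H$ is nonempty, and choose the cells independently. The expected number of $\phi\in H$ for which every $\phi_p$, $p\in T$, is captured by its cell is at least $|H|/\prod c_p$. Take an outcome attaining this number. The union of its cells is a candidate disjoint from $Z$, so it is not safe. Hence $|H|/\prod c_p<n^{-q}|G|$. Q.E.D.

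Call a term of the shape *long* if its size is at least $q$, and *short* otherwise.

**Lemma 12** *Let $T$ be a term of size $m$, and let $\sigma$ be a pattern on $j<q$ positions.*

*(a) If $T$ is short, then $Z$ meets $T$ in every member of $G$.*

*(b) If $Z$ meets $T$ in at most half the members of $G_\sigma$, then $\prod_{p\in T}z(L_p(\sigma))\gtrsim n^{q-j}$.*

*(c) If $T$ is long, then for some $p\in T$, a fraction $\gtrsim n^{(q-j)/m-1}$ of $G_\sigma$ has $\phi_p\in Z$.*

*Proof.* (a) The literals that a member of $G$ has in $T$ form a union of singletons, and hence a candidate. A fraction $\gtrsim n^{-m}$ of $G$ has the same literals there. Since $m<q$, the candidate is safe, so $Z$ meets it.

(b) Let $H$ consist of the members of $G_\sigma$ in which $T$ avoids $Z$. Then $|H|/|G|\gtrsim n^{-j}$. Apply Lemmas 10 and 11 to the links $L_p(\sigma)$.

(c) If $Z$ meets $T$ in more than half of $G_\sigma$, some position gives a fraction at least $1/(2m)$. This suffices because $q\le m$. Otherwise (b) gives a position $p$ with $z(L_p(\sigma))\gtrsim n^{(q-j)/m}$. This number exceeds 1, so it equals $|L_p(\sigma)\cap Z|$. Each of these literals accounts for a fraction $\gtrsim1/n$ of $G_\sigma$. Q.E.D.

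### 4.6 How many formulas are falsified?

In this subsection and the next, $t$ denotes the number of long terms.

**Lemma 13** *Let $m_1,\ldots,m_t$ be the sizes of the long terms, in any order. Then $q<t$. If $q>t-1$, then*
$$q\le t-\sum_{j=1}^t\frac{q-j+1}{m_j}. \tag{2}$$

*Proof.* We may assume $q>t-1$. For positions $p_1,\ldots,p_j$ in distinct long terms, let $w(p_1,\ldots,p_j)$ be the fraction of $G$ having literals of $Z$ in all these positions. For $j=0$ this fraction is 1. Since the pair is bad, Lemma 12(a) gives
$$w(p_1,\ldots,p_t)<n^{-q}. \tag{3}$$
In particular, $t\ge1$.

Suppose $j<t$, and let $T$ be a further long term, of size $m$. Apply Lemma 12(c) to every pattern on $\{p_1,\ldots,p_j\}$ whose literals lie in $Z$. There are only $m$ choices for the resulting position, so some $p\in T$ satisfies
$$w(p_1,\ldots,p_j,p)\gtrsim w(p_1,\ldots,p_j)\,n^{(q-j)/m-1}. \tag{4}$$
Using (4) for $j=0,\ldots,t-1$ and comparing exponents with (3) gives (2). Every summand in (2) is positive, so $q<t$. Q.E.D.

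### 4.7 A closer look at two terms

Lemma 13 treats its steps separately. For the exact two-term exponent, and for the formulas of size 11, we need to relate the first two steps. The quantities that appear below mirror those in Lemma 8.

**Lemma 14** *Suppose $t\ge2$ and $q>t-1$, and put $\Delta=t-q$. There are a long term $T$ and a number $\gamma>0$ with the following property. For every other long term $T'$, of size $m$, there is an integer $1\le\ell\le m$ such that*
$$q-1\le\ell(\Delta-\gamma), \tag{5}$$
$$q\le(m-\ell)\gamma+\ell\min\{\gamma,\Delta-\gamma\}. \tag{6}$$

*Proof.* We have $0<\Delta<1$. Each application of (4) loses a factor $\lesssim n$. Thus (3) implies, for positions $p,p'$ in distinct long terms,
$$w(p)\lesssim n^{\Delta-1},\qquad w(p,p')\lesssim n^{\Delta-2}. \tag{7}$$
In particular, $Z$ avoids all the long terms in all but a fraction $o(1)$ of $G$.

*Step 1: assigning a cost to each position.* Let $p$ be a position in a long term. Cover $V_p$ greedily by links at $p$. At each stage choose a link $A$ that maximizes $|R|/z(A)$, where $R$ is the part of $A$ not yet covered, and give each literal of $R$ the *rate* $|R|/z(A)$. Since singletons are links, all rates lie between 1 and $|V_p|$. Rates have two properties.

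(A) There is a random cell that captures each $u\in V_p\setminus Z$ with probability at least $\mathrm{rate}(u)/(4|V_p|)$. To obtain it, choose a stage with probability $|R|/|V_p|$ and apply Lemma 10 to its link.

(B) For every link $A$ at $p$ and every $\rho>0$, at most $\rho\,z(A)$ literals of $A$ have rate at most $\rho$. Indeed, at the first stage that covers one of these literals, all of them were uncovered, and the largest available ratio was at most $\rho$.

Round the rates down to powers of 2 and apply the pigeonhole principle. We obtain a set $H\subseteq G$ with $|H|\gtrsim|G|$, and numbers $\rho_p$, such that for every $\phi\in H$ and every $p$ in a long term, $\phi_p$ lies outside $Z$ and belongs to
$$B_p=\{u\in V_p:\rho_p\le\mathrm{rate}(u)<2\rho_p\}.$$

Define the *cost* of $p$ to be $c_p=|V_p|/\rho_p$. Then $1\le c_p\le2n$ and $\rho_p\le2n/c_p$. Pass to a subsequence of the values of $n$ on which each $\log_nc_p$ converges, and call the limit $\gamma_p$. By (A) and Lemma 11,
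$$\text{the numbers }\gamma_p\text{ sum to at least }q\text{ over each long term.} \tag{8}$$

From now on let $p$ be a position maximizing $\gamma_p$. Let $T$ be its term, and put $\gamma=\gamma_p>0$ and $Z_p=Z\cap V_p$. Since $|H|\gtrsim|G|$, Lemma 9 gives $|B_p|\gtrsim|V_p|$. Property (B) for $A=V_p$ now gives $z(V_p)\gtrsim c_p$. As $\gamma>0$, it follows that
$$|Z_p|\gtrsim c_p. \tag{9}$$

*Step 2: proof of (5).* For $p'\in T'$, let $K_{p'}$ count the patterns on $\{p,p'\}$ with both literals in $Z$. By (7) and Lemma 9,
$$K_{p'}\lesssim n^{\Delta-2}N_{\{p,p'\}}\lesssim n^\Delta. \tag{10}$$
Call $p'$ *active* if $K_{p'}\ge|Z_p|/(4m)$. Pass to a further subsequence on which the set of active positions is fixed, and let $\ell$ be its size.

The average of $|L_{p'}(v)\cap Z|$ over $v\in Z_p$ is $K_{p'}/|Z_p|$. By Markov's inequality, there is a single $v\in Z_p$ such that
$$|L_{p'}(v)\cap Z|\le2mK_{p'}/|Z_p|\quad\text{for all }p'\in T'.$$
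The intersection is therefore empty at inactive positions. At active positions its size is $\lesssim n^\Delta/c_p$.

Since $|G_v|/|G|\gtrsim1/n$, the second bound in (7) shows that $Z$ meets $T'$ in only a fraction $o(1)$ of $G_v$. Lemma 12(b) then gives $q-1\le\ell\max\{0,\Delta-\gamma\}$. Because $q>1$, this proves both $\ell\ge1$ and (5).

*Step 3: proof of (6).* By (8) and the choice of $p$, it suffices to show that $\gamma_{p'}\le\Delta-\gamma$ for every active $p'$.

View the patterns on $\{p,p'\}$ as the edges of a bipartite graph between $V_p$ and $V_{p'}$. Write $N$ for its number of edges, $N(X,Y)$ for the number between $X$ and $Y$, and $K$ for $K_{p'}$. Every member of $H$ gives an edge between $B_p$ and $B_{p'}$, so Lemma 9 implies $N\lesssim N(B_p,B_{p'})$.

Apply (B) to the links $L_p(u)$ and sum over $u\in B_{p'}$. Then apply it to the links $L_{p'}(v)$ and sum over $v\in Z_p$. The results are
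$$N(B_p,B_{p'})\le2\rho_p\big(2n+N(Z_p,B_{p'})\big),$$
$$N(Z_p,B_{p'})\le2\rho_{p'}\big(|Z_p|+K\big).$$
Since $p'$ is active, (9) gives $K\gtrsim|Z_p|\gtrsim c_p$. Consequently
$$N\lesssim\rho_pn+\rho_p\rho_{p'}K\lesssim Kn^2\Big(\frac1{c_p^2}+\frac1{c_pc_{p'}}\Big).$$
By (10), $Kn^2\lesssim n^\Delta N$. Hence $\min\{2\gamma,\gamma+\gamma_{p'}\}\le\Delta$. Since $\gamma_{p'}\le\gamma$, this is the required inequality. Q.E.D.

**Corollary 15** *If there are exactly two long terms, then the size $m$ of one of them satisfies*
$$q\le2-m/\lfloor(m+1)^2/4\rfloor.$$

*Proof.* Put $M=\lfloor(m+1)^2/4\rfloor$. We always have $M\ge m$, so we may assume that $\theta=q-1$ is positive. Apply Lemma 14, and put $k=m-\ell$ and $\gamma'=1-\theta-\gamma$. By (5), $\gamma'\ge\theta/\ell$.

If $k\ge\ell$, then (6) gives
$$1+\theta\le k\gamma+\ell\gamma'=k(1-\theta)-(k-\ell)\gamma'\le k(1-\theta)-(k-\ell)\theta/\ell.$$
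Rearranging, and using $k+(\ell+1)=m+1$, we get
$$\theta\le\frac{(k-1)\ell}{k(\ell+1)}=1-\frac m{k(\ell+1)}\le1-\frac mM.$$

If $k<\ell$, then the smaller of the two values in (6) has the larger coefficient. Thus
$$1+\theta\le\frac m2\big(\gamma+\min\{\gamma,\gamma'\}\big)\le\frac m2(1-\theta).$$
Hence $\theta\le1-4/(m+2)$. This is at most $1-m/M$, because $M\ge m(m+2)/4$. Q.E.D.

### 4.8 Proofs of the theorems

*Proof of Theorems 2 and 3.* Consider $t$ terms of size $m$. If $q>m$, there are no long terms, so $q$ is not obstructed, by Lemma 13. If $q\le m$, all the terms are long, and (2) becomes $q(t+m)\le tm+t(t-1)/2$. Therefore
$$e(t,m)\le\min\Big\{m,\ \max\Big\{t-1,\ t-\frac{t(t+1)}{2(t+m)}\Big\}\Big\}.$$
The inner maximum is $t-1$ exactly when $m\le t(t-1)/2$. Lemmas 5 and 6 give
$$e(t,m)\ge\max\Big\{\min\{m,t-1\},\ \frac{tm}{t+m}\Big\}.$$
These bounds prove parts 1–3 of Theorem 2 and the displayed bounds of Theorem 3. They also show that $e(t,m)>tm/(t+m)$ when $m<t(t-1)$.

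Now let $t\ge2$ and $m\ge t(t-1)$. Put $k=\lceil m/t\rceil$ and $j=tk-m$, so that $0\le j\le t-1\le k$. Apply Lemma 8 with every $k_i=k$ and with $\ell=k-j$. Then $\gamma=(k-t+1)/(k(k-j+1))$ lies in $[0,1/k]$, and
$$e(t,m)\ge t-1+\ell\gamma=\frac{tm}{t+m}+\frac{(t-1)j(t-j)}{k(k-j+1)(t+m)}.$$
The last summand is positive when $t$ does not divide $m$.

For $t=2$ this lower bound is $2-m/(k(\ell+1))$, and $k(\ell+1)=\lfloor(m+1)^2/4\rfloor$. Together with Corollary 15, it proves part 4 of Theorem 2 for $m\ge2$. The case $m=1$ is contained in part 1.

Finally, apply Lemma 8 with $k_1=t$, all other $k_i=t-1$, and $\ell=1$. This gives $e(t,(t-1)^2+2)\ge t-1+1/(2t(t-1))$. Q.E.D.

*Proof of Theorem 1.* We have $E(1)=e(1,1)=1/2$. Let $s\ge2$, and choose $d\ge1$ with $d(d+1)\le s<(d+1)(d+2)$. Lemma 6 gives $E(s)\ge d$. Lemma 5 for the shape $(2,3)$ gives $E(5)\ge12/11$.

Suppose that some $q$ with $d<q<d+1$ is obstructed for a shape of size $s$. Each long term has size at least $d+1$, so there are at most $d+1$ long terms. By Lemma 13 there are exactly $d+1$.

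*Case $d=1$.* We must have $s=4$ or $s=5$. If $s=4$, both long terms have size 2, and Corollary 15 gives the contradiction $q\le1$. If $s=5$, both have size 2 or 3, and it gives $q\le5/4$.

*Case $d=2$.* The three long terms have size at least 3 each and at most 11 in total. In Lemma 14 we may therefore choose $T'$ of size at most 4. By (6), $2<q\le4\gamma$. Thus $\gamma>1/2$, and $\gamma'=\Delta-\gamma<1/2$. Now (5) forces $\ell\ge3$, and (6) gives
$$q\le\gamma+3\gamma'=\Delta+2\gamma'<2,$$
a contradiction.

*Case $d\ge3$.* Order the long terms so that $m_1\le\cdots\le m_{d+1}$. Since $q>d$, inequality (2) implies $\sum_j(d+1-j)/m_j<1$. But Chebyshev's sum inequality and the inequality of arithmetic and harmonic means give
$$\sum_{j=1}^{d+1}\frac{d+1-j}{m_j}\ge\frac d2\sum_{j=1}^{d+1}\frac1{m_j}\ge\frac{d(d+1)^2}{2s}>\frac{d(d+1)}{2(d+2)}>1,$$
again a contradiction.

Thus for $s\ne5$ no $q$ in $(d,d+1)$ is obstructed, and for $s=5$ no $q$ in $(5/4,2)$ is obstructed. The algorithm of Section 4.4 gives the stated upper bounds. Q.E.D.

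## 5 Comments

By duality, the same exponents apply to CNF targets with CNF hypotheses.

The closest earlier result is Angluin's [2], which appears in journal form in [3]. The estimates in [2] give the exponent $\min\{t,m\}/2$, and that report suggests tuning the proof to obtain sharp bounds. Lemma 5 is the routine outcome of such tuning. It never exceeds $\sqrt s/2$, whereas Theorem 1 gives $E(s)=\sqrt s-O(1)$.

Hellerstein, Kletenik, Sellie and Servedio [10] sharpen the same adversary to a tradeoff between the number and the size of queries, and learn polynomial-size DNF formulas with DNF hypotheses in time $2^{\tilde O(\sqrt n)}$. They also prove a lower bound of $n^{(\log n)/3}$ queries for $\log n$ terms, against hypotheses with at most $n^{\log n}$ terms. Their lower bounds use uniformly random targets whose size grows with $n$, and do not determine the exponents considered here.

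Valiant's algorithm [14], as adapted in [4], learns formulas with terms of size $m$ using $O(n^m)$ queries. Theorem 2 shows that its exponent cannot be improved even for $m+1$ terms, while for $m\ge2$ the exponent for $m$ terms is only $m-1$. This cost comes from the form of the hypotheses. With thresholds of terms as hypotheses, Littlestone's algorithm [12] needs only $O(\log n)$ queries for fixed $t$ and $m$. Bshouty and Hellerstein [7] study bounds sublinear in $n$ with hypotheses of small depth.

Several ideas in our algorithm have precedents. Eliminating a guaranteed fraction of the consistent targets with each query is the approach of [6], also used in [10]. Guessing a falsified literal in each of the other terms is the idea behind the algorithm of Blum and Singh [5], as explained in [10]. The rates in Lemma 14 follow the usual analysis of greedy set cover [9]. Using a few elements of a nearly independent set to locate a large set that avoids it is in the spirit of Kleitman and Winston [11].

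Two gaps remain. We have not determined $E(5)$, which comes down to the shape $(2,3)$. We also have no general formula for $e(t,m)$ when $t\ge3$ and $m>t(t-1)/2$. In particular, the least $m$ for which $e(t,m)>t-1$ is shown here only to be greater than $t(t-1)/2$ and at most $(t-1)^2+2$.
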